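# Beyond Two Layers: Mean-Field Optimality and Pruning Thresholds in Variational Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference for Bayesian neural networks usually treats all weights as independent. It has long been debated whether a deep network loses anything by this, compared with a posterior that keeps the correlations inside each layer. For the optimal variational posterior, an exact answer has been available only for linear networks with one hidden layer. We answer the question for linear networks of every depth. With whitened inputs, and for arbitrary widths, every optimal layerwise-independent posterior is a fully factorized Gaussian up to rotations of the hidden layers. Without whitening, factorization can have a cost that stays bounded away from zero at all depths. We characterize all global optima in the whitened case. For deep low-rank factorization under a diffuse prior, we obtain an explicit shrinkage rule and the exact threshold below which a mode is pruned. Finally, we determine which covariances deep mean-field linear networks can represent, and show that depth cannot imitate an arbitrary full-covariance layer.

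## 1 Introduction

Variational inference (VI) approximates the posterior of a neural network by maximizing the evidence lower bound (ELBO) over a tractable family. The cheapest choice is the *mean-field* family, in which all weights are independent. MacKay (1992) objected that posterior correlations are too strong to ignore, and many methods now model the correlations within each layer (Louizos & Welling, 2016; Zhang et al., 2018). Hinton & van Camp (1993) suggested instead that training would find a version of the network in which independence costs little.

Farquhar et al. (2020) argued that depth is what makes independence harmless. They proved that three mean-field linear layers can represent any Kronecker-factored covariance, left general covariances open, and studied the solutions found by VI experimentally. To our knowledge, the optima of the two families have been compared exactly only for two-layer linear models, where they coincide (Nakajima et al., 2011; 2013).

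**Contribution:** We make this comparison at every depth, for linear networks with Gaussian noise and Gaussian priors.

1. With whitened inputs or a single output, every layerwise-independent posterior is dominated by a mean-field one, and every optimum is mean-field up to rotation (Section 4.1).
2. With whitened inputs, we characterize all global optima and show that pruning is discontinuous from depth three on. For low-rank factorization with a diffuse prior, we solve the problem explicitly (Section 4.2).
3. With several outputs, whitening cannot be dispensed with. The large-sample ELBO gap can lie between two positive constants, uniformly in the depth (Section 4.3).
4. Mean-field linear networks represent exactly the separable covariances. This answers the covariance question of Farquhar et al. (2020) in the negative (Section 4.4).

**Notation:** The norm $\|\cdot\|$ is the Frobenius norm, $e_i$ is a standard basis vector, and $\operatorname{vec}$ stacks columns. For random layers $W_1,\dots,W_L$ we write $M_l=\mathbb EW_l$, $\Xi_l=W_l-M_l$ and $C_l=\operatorname{Cov}(\operatorname{vec}W_l)$. Products are denoted by $W=W_L\cdots W_1$, $W_{>l}=W_L\cdots W_{l+1}$ and $W_{<l}=W_{l-1}\cdots W_1$, and likewise for $M$. Empty products equal $I$.

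## 2 Background on Variational Deep Linear Networks

**Model:** Let $L\ge2$ and $W_l\in\mathbb R^{d_l\times d_{l-1}}$. Under the prior $p=\bigotimes_l p_l$, the entries of $W_l$ are independent $\mathcal N(0,c_l)$. We observe $N$ input–output pairs with Gaussian noise of variance $\sigma^2$, and put $n=N/\sigma^2$.

Let $\Sigma\succ0$ be the empirical second moment of the inputs and $\chi$ its condition number. We use its principal axes as input coordinates, so $\Sigma$ is diagonal. If $T$ is the least-squares coefficient matrix, the negative ELBO is, up to a constant,

$$F(q)=\frac n2\,\mathbb E_q\|(W-T)\Sigma^{1/2}\|^2+\mathrm{KL}(q\,\|\,p).\tag{1}$$

Tempering only changes $n$. Factorization of a fully observed matrix $T$ is the case $\Sigma=I$.

**Variational families:** The *layerwise* family $\mathcal Q_{\rm lw}$ contains all products $q=\bigotimes_lq_l$ for which each $\mathrm{KL}_l(q):=\mathrm{KL}(q_l\|p_l)$ is finite. The factors are otherwise arbitrary: they may be full-covariance Gaussians, mixtures or flows. The mean-field family $\mathcal Q_{\rm mf}\subset\mathcal Q_{\rm lw}$ consists of the Gaussians with independent entries. The cost of the mean-field assumption is

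$$\Delta=\min_{\mathcal Q_{\rm mf}}F-\min_{\mathcal Q_{\rm lw}}F\ge0.$$

Both minima are attained, and only at Gaussians (Appendix A).

**Hidden rotations:** These are the maps $W_l\mapsto O_lW_lO_{l-1}^\top$ with fixed orthogonal matrices $O_l$, where $O_0$ and $O_L$ are identities. They preserve $W$, each $\mathrm{KL}_l$, and $F$.

## 3 Revisiting One Hidden Layer

Put $A_l=\mathbb E[W_{<l+1}\Sigma W_{<l+1}^\top]$ and $B_l=\mathbb E[W_{>l}^\top W_{>l}]$. Minimizing (1) over the covariance of one layer gives

$$C_l^{-1}=I/c_l+n\,A_{l-1}\otimes B_l.\tag{2}$$

A hidden rotation therefore makes an optimum mean-field if $A_l$ and $B_l$ commute at every hidden layer.

For $L=2$ and $\Sigma=I$ they do commute. Stationarity under $(W_2,W_1)\mapsto(W_2G^{-1},GW_1)$ gives $A_1/c_1-B_1/c_2=(d_0-d_2)I$. This recovers the isotropic-prior case of Nakajima et al. (2011).

For $L\ge3$, the same symmetry relates only adjacent layers, whereas $A_l$ and $B_l$ involve the whole network. Moreover, the noise in an interior layer feeds every singular mode into every other one. We therefore use a comparison that holds for all posteriors, stationary or not.

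## 4 Beyond Two Layers: Global Solutions at Any Depth

### 4.1 Optimality of the mean-field family

Let $V(q)=\mathbb E_q\|(W-M)\Sigma^{1/2}\|^2$ be the predictive variance, averaged over the training inputs.

**Theorem 1 (Mean-field domination).** *For any depth and widths, and any $q\in\mathcal Q_{\rm lw}$, there is $q'\in\mathcal Q_{\rm mf}$ with the following properties.*

*(a) $\mathbb E_{q'}W=\mathbb E_qW$ and $V(q')\le V(q)$.*

*(b) $\mathrm{KL}_l(q')\le\mathrm{KL}_l(q)$ for $l\ge2$, and*
$$\mathrm{KL}_1(q')\le\mathrm{KL}_1(q)+(\chi-1)\|\mathbb E_qW_1\|^2/(2c_1).$$

*(c) If $\Sigma\propto I$ or $\operatorname{rank}\mathbb E_qW\le1$, then $\mathrm{KL}_1(q')\le\mathrm{KL}_1(q)$. In that case $\mathrm{KL}(q'\|p)=\mathrm{KL}(q\|p)$ only if $q'$ is a hidden rotation of $q$.*

*Consequently, if $\Sigma\propto I$ or $d_L=1$, then $\Delta=0$, and every minimizer of $F$ over $\mathcal Q_{\rm lw}$ is a hidden rotation of a mean-field Gaussian.*

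The proof is in Appendix A. It rotates the means into triangular form and discards their off-diagonal parts. It then replaces each covariance by its Cholesky pivots, with rows ordered forwards and columns backwards. Because the two orders are opposite, correlations in one layer cannot cancel the residual noise of the next.

Under (c), the expected loss and each KL term are controlled separately. The conclusion $\Delta=0$ thus extends to every criterion that increases in these quantities, including objectives with a different KL weight in each layer.

### 4.2 Global minimizers and pruning

Let $r=\min_ld_l$. Take numbers $s_{l,ij}>0$ and $m_{l,i}\ge0$, with $m_{l,i}=0$ for $i>r$. Take orthonormal systems $u_1,\dots,u_r\in\mathbb R^{d_L}$ and $v_1,\dots,v_r\in\mathbb R^{d_0}$. Let $q_{m,s}\in\mathcal Q_{\rm mf}$ have variances $s_{l,ij}$ and layer means

$$M_1'=\sum_im_{1,i}e_iv_i^\top\Sigma^{-1/2},\qquad M_l'=\sum_im_{l,i}e_ie_i^\top\quad(1<l<L),\qquad M_L'=\sum_im_{L,i}u_ie_i^\top.\tag{3}$$

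Define $\gamma_i=\prod_lm_{l,i}$ and

$$b_{L,i}=1,\qquad b_{l-1,j}=m_{l,j}^2b_{l,j}+\sum_is_{l,ij}b_{l,i},\tag{4}$$

where the first term is absent for $j>r$. With $y_1\ge y_2\ge\cdots$ the singular values of $T$, set

$$\Phi(m,s)=n\sum_jb_{0,j}-2n\sum_iy_i\gamma_i+\sum_l\Big[\frac1{c_l}\Big(\sum_im_{l,i}^2+\sum_{ij}s_{l,ij}\Big)-\sum_{ij}\log s_{l,ij}\Big].$$

**Theorem 2 (Arbitrary widths and prior variances).** *Let $\Sigma=I$.*

*(a) The minimizers of $F$ over $\mathcal Q_{\rm lw}$ are exactly the hidden rotations of those $q_{m,s}$ for which $(m,s)$ minimizes $\Phi$ and $(u_i,v_i)$ are the leading pairs of an SVD of $T$. In particular, $\mathbb EW=\sum_i\gamma_iu_iv_i^\top$.*

*(b) For fixed $\gamma$, there is a unique best $(m,s)$. It solves a strictly convex program in logarithmic variables.*

*(c) At a minimizer, suppose that $\gamma_i>0$ and put $\kappa_i=ny_i\gamma_i$. Then*
$$\frac{m_{l,i}^2}{s_{l,ii}}=\kappa_i\quad\text{for every }l,\qquad ny_i^2\ge\kappa_i\ge\frac L2\log(1+\kappa_i)>\frac L2\log(L-1).$$

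The proof is in Appendix B.1. Each retained mode uses one unit per hidden layer and has the same signal-to-noise ratio in every layer. For $L\ge3$ this ratio cannot be small, so a mode cannot enter the solution continuously. Every mode with $ny_i^2\le\frac L2\log(L-1)$ is pruned, whatever the widths and prior variances.

The modes in $\Phi$ are coupled in general. They decouple exactly for low-rank factorization under a diffuse prior.

**Theorem 3 (Diffuse prior).** *Let $\Sigma=I$, $L\ge3$ and $d_1=\dots=d_{L-1}=H\le\min(d_0,d_L)$. Define*

$$\theta(\kappa)=\kappa\Big(1+\frac{d_0}\kappa\Big)\Big(1+\frac{d_L}\kappa\Big)\Big(1+\frac H\kappa\Big)^{L-3},$$

$$h(\kappa)=d_0\log\Big(1+\frac\kappa{d_0}\Big)+d_L\log\Big(1+\frac\kappa{d_L}\Big)+(L-3)H\log\Big(1+\frac\kappa H\Big)-\kappa.$$

*Then $h$ has a unique positive zero $\kappa_*$. As $\prod_lc_l\to\infty$, any choice of global minimizers satisfies the following for each $i\le H$.*

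*(a) If $ny_i^2<\theta(\kappa_*)$, then $\gamma_i\to0$.*

*(b) If $ny_i^2>\theta(\kappa_*)$, then $\theta(\kappa)=ny_i^2$ has a unique root $\kappa>\kappa_*$, and*
$$\gamma_i\to y_i\cdot\frac\kappa{\kappa+d_0}\cdot\frac\kappa{\kappa+d_L}\cdot\Big(\frac\kappa{\kappa+H}\Big)^{L-3}.$$

The proof is in Appendix B.2. The MAP estimator does not shrink the leading $H$ modes in this limit, so the threshold is an effect of variational inference.

For $L=3$, with $x=ny_i^2$, the limit in (b) is

$$\frac{y_i}2\Bigg[1-\frac{d_0+d_3}x+\sqrt{\Big(1-\frac{d_0+d_3}x\Big)^2-\frac{4d_0d_3}{x^2}}\Bigg].$$

This rule and its threshold are those of two-layer *empirical* variational Bayes with known noise, in which the prior variances are learned (Nakajima et al., 2015). One extra layer thus has the same effect as tuning the prior.

As $L\to\infty$ with the dimensions fixed, $h(\kappa_*)=0$ gives $\kappa_*\sim HL\log L$, and hence $\theta(\kappa_*)/\kappa_*\to1$. The rule approaches hard thresholding at $ny_i^2\sim HL\log L$.

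### 4.3 Inputs that are not whitened

**Theorem 4 (Depth does not close the gap).** *Let all widths equal $d\ge2$ and all prior variances equal $c$. Suppose that $T$ is invertible and that $T^\top T$ does not commute with $\Sigma$. There is $a=a(T,\Sigma,c)>0$ such that, for every $L\ge2$,*

$$a\le\liminf_{n\to\infty}\Delta\le\limsup_{n\to\infty}\Delta\le\frac{\chi-1}{2c}\sum_i\max(1,y_i).$$

The proof is in Appendix C. Together with Theorem 1, it gives a dichotomy for these architectures at every depth: $\Delta=0$ for all $T$ and $n$ if and only if $\Sigma\propto I$.

### 4.4 Covariances that depth can represent

The Weight Distribution Hypothesis of Farquhar et al. (2020) asserts that a deeper mean-field network can imitate any full-covariance network in function space. Let $\mathcal S$ be the cone of *separable* matrices, that is, finite sums of terms $xx^\top\otimes zz^\top$ with $x\in\mathbb R^{d_0}$ and $z\in\mathbb R^{d_L}$.

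**Theorem 5 (Representable covariances).** *Consider linear networks of any depth and widths whose weights are independent, with finite and possibly zero variances.*

*(a) Every such network has $\operatorname{Cov}(\operatorname{vec}W)\in\mathcal S$. Conversely, three Gaussian layers realize any mean together with any covariance in $\mathcal S$.*

*(b) Let $d_0=d_L=d$, and let $W^\circ=\xi I_d$ with $\xi\sim\mathcal N(0,1)$. For every such network and every coupling,*
$$\mathbb E\|W-W^\circ\|^2\ge\Big(\frac{\sqrt d-1}{\sqrt d+1}\Big)^2\,\mathbb E\|W^\circ\|^2.$$

The proof is in Appendix D. For linear networks with $d\ge2$, the hypothesis therefore fails both for covariances and in 2-Wasserstein distance. By the triangle inequality, it still fails when small isotropic noise makes $W^\circ$ nondegenerate.

**Remark 1.** The hypothesis does hold for the posteriors that layerwise VI selects. By (2), an optimal $C_l$ is diagonal in a product basis. Each optimal layer is therefore a mean-field layer between two deterministic rotations, for every $\Sigma$.

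Table 1 collects the conclusions about within-layer correlations.

| Setting | Effect of within-layer correlations |
|---|---|
| Whitened inputs, or one output | No ELBO gain at any depth or width |
| General inputs | Gain at most $(\chi-1)\,\mathrm{KL}_1$ of the layerwise optimum |
| Setting of Theorem 4 | Large-sample gain between two positive constants at all depths |
| Non-separable target covariance | Cannot be replaced by additional linear layers |

*Table 1: What is gained by going beyond the mean-field family.*

## 5 Related Works

The closest work is that of Nakajima et al. (2011; 2013; 2015), who proved that diagonal covariances are optimal in two-layer matrix factorization and solved that problem analytically. Their results also allow the prior variance to differ between hidden units. Zhang & Randrianarisoa (2026) studied tempered mean-field VI with one hidden layer, one output and whitened inputs, and showed that at most one unit is active. Theorem 2 extends this structure, up to hidden rotations, to all depths and output dimensions and to unrestricted layer distributions.

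Trippe & Turner (2018) observed variational over-pruning. Coker et al. (2022) proved that mean-field predictions revert to the prior as the width grows, for odd activations. Ober & Aitchison (2021) studied correlations *between* layers, which both of our families exclude. Ziyin et al. (2022) found discontinuous transitions for point estimates in deep linear networks with weight decay.

Several of our tools have precedents. After Theorem 1, we apply von Neumann's trace inequality and compare the collapsed and active stationary points of each mode. Wang & Ziyin (2022) and Dang et al. (2024) use this scheme for linear variational autoencoders. Rong & Hua (2009) proved a diagonalization theorem for relay chains with additive noise. Theorem 5 rests on two ideas from quantum information: the stability of entanglement-breaking maps under composition (Horodecki et al., 2003), and the bound on the overlap of a separable state with a maximally entangled one (Horodecki & Horodecki, 1999).

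## 6 Concluding Remarks

In linear networks, Hinton and van Camp's suggestion holds exactly for within-layer correlations once the inputs are whitened. Depth is not needed for this, and it cannot replace whitening. Depth does make pruning abrupt, and it forces the pruning threshold to grow.

The analysis has three limitations. It uses linear activations and priors that are isotropic within each layer. Outside the setting of Theorem 3, the global solution is reduced to an $r$-dimensional search over $\gamma$, and is not given in closed form. Theorem 5 concerns second moments and leaves approximation in weaker metrics open.

# Appendix

## A Proofs for Mean-Field Optimality

If $\mathrm{KL}_l(q)$ is finite, then $q_l$ has a density and finite second moments, so $C_l\succ0$. Gaussians maximize entropy for a given covariance. Hence

$$2\,\mathrm{KL}_l(q)\ge\frac{\|M_l\|^2+\operatorname{tr}C_l}{c_l}-\log\det C_l+d_ld_{l-1}(\log c_l-1),\tag{5}$$

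with equality exactly when $q_l$ is Gaussian. By independence of the layers, the first term of (1) is a nonnegative polynomial in the $M_l$ and $C_l$. The right side of (5) has compact sublevel sets in $\{(M_l,C_l):C_l\succ0\}$. Both minima defining $\Delta$ are therefore attained, and all minimizers are Gaussian.

In any dimension, let $Z_j=\{z:z_1=\dots=z_{j-1}=0,\ z_j=1\}$. For $B\succ0$, put $\pi_j(B)=\min_{z\in Z_j}z^\top Bz$. Order the entries of a matrix so that $(i',j')$ precedes $(i,j)$ if $i'<i$, or if $i'=i$ and $j'>j$.

**Lemma 1.** *Let $\Xi$ be a centered random matrix with covariance $C\succ0$. Let $s_{ij}$ be the residual variance of $\Xi_{ij}$ after linear regression on the preceding entries.*

*(i) $\prod s_{ij}=\det C$ and $\sum s_{ij}\le\operatorname{tr}C$. Equality in the latter holds only if $C$ is diagonal with entries $s_{ij}$.*

*(ii) For $B\succ0$ and $z\in Z_j$, we have $\mathbb E[(\Xi z)^\top B\,\Xi z]\ge\sum_is_{ij}\pi_i(B)$.*

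*Proof.* The $s_{ij}$ are the Cholesky pivots of $C$ in the chosen order, so their product is $\det C$. Also $s_{ij}\le\operatorname{Var}\Xi_{ij}$, with equality exactly when $\Xi_{ij}$ is uncorrelated with its predecessors. This proves (i).

For (ii), factor $B=\sum_ip_ia_ia_i^\top$, where $p_i>0$ and the $a_i$ are the columns of a unit upper triangular matrix. Every $w\in Z_i$ has $a_i^\top w=1$, so $w^\top Bw\ge p_i$. The solution of the triangular system $a_k^\top w=\delta_{ki}$ lies in $Z_i$ and gives equality. Thus $p_i=\pi_i(B)$.

For $z\in Z_j$, the variable $a_i^\top\Xi z$ equals $\Xi_{ij}$ plus a linear combination of other entries $\Xi_{i'j'}$ with $i'\le i$ and $j'\ge j$. All of these precede $(i,j)$, so $\mathbb E(a_i^\top\Xi z)^2\ge s_{ij}$. Multiply by $p_i$ and sum over $i$. ∎

*Proof of Theorem 1.*

**Step 1: triangular means.** Take any compact SVD $M\Sigma^{1/2}=\sum_{i\le k}\gamma_iu_iv_i^\top$ with $\gamma_1\ge\dots\ge\gamma_k>0$. The case $k=0$ is allowed. Let $U=(u_1,\dots,u_k)$ and $P_l=U^\top M_{>l}$. Then $P_{l-1}=P_lM_l$. Since $P_0$ has rank $k$, so does every $P_l$.

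A hidden rotation replaces $P_l$ by $P_lO_l^\top$. By the LQ decomposition, we may therefore rotate $q$ so that

$$P_l=[R_l\ \ 0]\qquad(1\le l\le L-1),$$

where $R_l$ is lower triangular with positive diagonal entries $r_{l,1},\dots,r_{l,k}$. Set $r_{0,j}=\gamma_j$, $r_{L,j}=1$ and $m_{l,j}=r_{l-1,j}/r_{l,j}$ for $j\le k$. Set $m_{l,j}=0$ for $j>k$. Then $\prod_lm_{l,j}=\gamma_j$ for $j\le k$.

Let $j\le k$ and $1\le l\le L-1$. By triangularity, for $t>0$ we have $z\in tZ_j$ exactly when the first $j$ entries of $P_lz$ are $(0,\dots,0,t\,r_{l,j})$. Combine this with $P_lM_l=P_{l-1}$ and $P_0\Sigma^{1/2}v_j=\gamma_je_j$. For $z\in Z_j$ of the appropriate dimension, we obtain

$$M_1\Sigma^{1/2}v_j\in m_{1,j}Z_j,\qquad M_lz\in m_{l,j}Z_j\quad(1<l<L),\qquad u_j^\top M_Lz=m_{L,j}.\tag{6}$$

Let $s_{l,ij}$ be the residual variances of the rotated $\Xi_l$ from Lemma 1, and take $q'=q_{m,s}$. By (3), $\mathbb E_{q'}W=M$.

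**Step 2: variance.** Under $q$ we have $B_L=I$ and

$$z^\top B_{l-1}z=(M_lz)^\top B_l(M_lz)+\mathbb E[(\Xi_lz)^\top B_l\,\Xi_lz].$$

Since $C_l\succ0$, every $B_l$ is positive definite. Let $2\le l\le L$ and $z\in Z_j$. For $j\le k$, the first term is at least $m_{l,j}^2\pi_j(B_l)$ by (6). For $j>k$ it is nonnegative. By Lemma 1, the second term is at least $\sum_is_{l,ij}\pi_i(B_l)$. Comparing with (4), downward induction gives $\pi_j(B_l)\ge b_{l,j}$ for all $j$ and all $l\ge1$.

In the first layer we use that the $v_i$ are orthonormal, that $\Sigma$ is diagonal, and that $e_j\in Z_j$:

$$\begin{aligned}\mathbb E_q\|W\Sigma^{1/2}\|^2&\ge\sum_{i\le k}\|B_1^{1/2}M_1\Sigma^{1/2}v_i\|^2+\sum_j\Sigma_{jj}\,\mathbb E[(\Xi_1e_j)^\top B_1\Xi_1e_j]\\&\ge\sum_ib_{1,i}\Big(m_{1,i}^2+\sum_j\Sigma_{jj}s_{1,ij}\Big).\end{aligned}\tag{7}$$

Under $q'$, the same recursion gives $\mathbb E[W_{>l}^\top W_{>l}]=\operatorname{diag}(b_{l,i})$ exactly for $l\ge1$. The last line of (7) is therefore $\mathbb E_{q'}\|W\Sigma^{1/2}\|^2$. The means agree, so (a) follows.

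**Step 3: divergence.** By (6),

$$m_{1,j}=e_j^\top M_1\Sigma^{1/2}v_j,\qquad m_{l,j}=(M_l)_{jj}\quad(1<l<L),\qquad m_{L,j}=u_j^\top M_Le_j$$

for $j\le k$. Thus $M_l'$ is an orthogonal projection of $M_l$ for $l\ge2$, and $M_1'\Sigma^{1/2}$ is an orthogonal projection of $M_1\Sigma^{1/2}$. Hence $\|M_l'\|\le\|M_l\|$ for $l\ge2$, and $\|M_1'\|^2\le\chi\|M_1\|^2$. Part (b) now follows from (5) and Lemma 1(i).

If $\Sigma\propto I$ or $k=0$, then $M_1'$ is itself an orthogonal projection of $M_1$. This also holds if $k=1$. Indeed,

$$e_1^\top M_1=P_0/r_{1,1}=m_{1,1}v_1^\top\Sigma^{-1/2},$$

so $M_1'=e_1e_1^\top M_1$. In these cases no $\mathrm{KL}_l$ increases. Equality in layer $l$ forces $q_l$ to be Gaussian, $C_l$ to be diagonal with entries $s_{l,ij}$, and $M_l=M_l'$. This proves (c).

Finally,

$$F(q)=\frac n2\|(M-T)\Sigma^{1/2}\|^2+\frac n2V(q)+\sum_l\mathrm{KL}_l(q).$$

If $q$ is a minimizer and $\Sigma\propto I$ or $d_L=1$, no term increases in passing to $q'$, so none can decrease. Part (c) gives the last assertion. ∎

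## B Proofs for the Global Solutions

### B.1 Arbitrary widths and prior variances

We use von Neumann's inequality with its equality case (Lewis, 1995). For matrices of the same size with decreasingly ordered singular values, $\operatorname{tr}(X^\top Y)\le\sum_i\sigma_i(X)\sigma_i(Y)$. Equality holds exactly when $X$ and $Y$ have ordered SVDs with the same singular vectors.

*Proof of Theorem 2.* (a) Let $K=n\|T\|^2+\sum_ld_ld_{l-1}(\log c_l-1)$. Under $q_{m,s}$ we have $\mathbb E\|W\|^2=\sum_jb_{0,j}$, so

$$2F(q_{m,s})=K+\Phi(m,s)+2n\Big(\sum_iy_i\gamma_i-\operatorname{tr}(T^\top\mathbb EW)\Big).\tag{8}$$

The last term vanishes when the $(u_i,v_i)$ are the leading singular pairs of $T$. Hence $2\min F\le K+\inf\Phi$.

By Theorem 1, every minimizer is a hidden rotation of some $q_{m,s}$ with decreasing $\gamma$. For it, the last term of (8) is nonnegative. Thus $(m,s)$ minimizes $\Phi$, and von Neumann's inequality is tight. Step 1 of Appendix A may be run with any ordered SVD of $M$, so we may use one shared with $T$. This proves both directions.

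(b) Fix $\gamma$. If $\gamma_i=0$, the unique best choice is $m_{l,i}=0$ for all $l$, because $\Phi+2n\sum_iy_i\gamma_i$ is strictly increasing in each $m_{l,i}$. Take logarithms of the remaining variables. The constraints $\sum_l\log m_{l,i}=\log\gamma_i$ are affine.

By (4), $\sum_jb_{0,j}$ is a polynomial with nonnegative coefficients, so it is convex in these variables. The bracketed terms of $\Phi$ are strictly convex, and their sum is coercive on the constraint set. The minimizer therefore exists and is unique.

(c) Hold $\tau_l=m_{l,i}^2+s_{l,ii}$ and all other variables fixed, and vary $\rho_l=m_{l,i}^2/\tau_l\in[0,1)$. By (4), the $b_{l,j}$ do not change. The part of $\Phi$ that changes is

$$-2ny_i\prod_l(\tau_l\rho_l)^{1/2}-\sum_l\log(1-\rho_l).$$

Since $\gamma_i>0$, the minimizer is interior. Stationarity gives $\rho_l/(1-\rho_l)=\kappa_i$. This is the first claim, and it shows that $\kappa_i>0$.

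Comparison with $\rho=0$ gives $-2\kappa_i+L\log(1+\kappa_i)\le0$. Since $\log(1+\kappa)>2\kappa/(2+\kappa)$ for $\kappa>0$, we get $\kappa_i>L-2$, and hence $\log(1+\kappa_i)>\log(L-1)$.

It remains to show that $\gamma_i\le y_i$. The polynomial $\sum_jb_{0,j}-\sum_j\gamma_j^2$ has nonnegative coefficients. So $\Phi$ equals $n\sum_j(\gamma_j-y_j)^2$ plus a function that increases in $m_{1,i}$. If $\gamma_i>y_i$, decreasing $m_{1,i}$ would decrease both parts. ∎

### B.2 Diffuse prior

*Proof of Theorem 3.* The function $h$ is strictly concave, with $h(0)=0$, $h'(0)=L-2>0$ and $h(\kappa)\to-\infty$. It therefore has a unique positive zero $\kappa_*$. It is positive on $(0,\kappa_*)$, and $h'<0$ on $[\kappa_*,\infty)$. Differentiation gives $\kappa\theta'(\kappa)/\theta(\kappa)=-h'(\kappa)$. Thus $\theta$ is strictly increasing on $[\kappa_*,\infty)$, and it is unbounded because $\theta(\kappa)>\kappa$.

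The substitution $W_l\mapsto\lambda_lW_l$, $c_l\mapsto\lambda_l^2c_l$ with $\prod_l\lambda_l=1$ preserves $F$ and $W$. We may therefore assume that $c_1=c_L=1$ and $c_2=\dots=c_{L-1}=c\to\infty$. Write

$$\Phi=\Psi+\frac1c\sum_{l=2}^{L-1}\Big(\sum_im_{l,i}^2+\sum_{ij}s_{l,ij}\Big),$$

where $\Psi$ does not depend on $c$.

**Step 1: decoupling.** For $i\le H$, define

$$\alpha_i=m_{1,i}^2+\sum_js_{1,ij},\qquad\beta_i=b_{L-1,i},\qquad w_i=n\alpha_ib_{1,i},$$

$$\rho_{1,i}=\frac{m_{1,i}^2}{\alpha_i},\qquad\rho_{l,i}=\frac{m_{l,i}^2b_{l,i}}{b_{l-1,i}}\quad(2\le l\le L).$$

Then $\rho_{l,i}\in[0,1)$, $n\gamma_i^2=w_i\prod_l\rho_{l,i}$, and

$$\Psi=\sum_i\big(w_i-2ny_i\gamma_i+\alpha_i+\beta_i\big)-\sum_{l,i,j}\log s_{l,ij}.$$

Apply the AM–GM inequality to $\sum_js_{1,ij}=\alpha_i(1-\rho_{1,i})$ and to $\sum_ks_{l,ki}b_{l,k}=b_{l-1,i}(1-\rho_{l,i})$. This gives

$$-\sum_j\log s_{1,ij}\ge-d_0\log\frac{\alpha_i(1-\rho_{1,i})}{d_0},$$

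$$-\sum_k\log s_{l,ki}\ge\sum_k\log b_{l,k}-d_l\log\frac{b_{l-1,i}(1-\rho_{l,i})}{d_l}\qquad(2\le l\le L).$$

Sum over $i$ and $l$. For $2\le l\le L-1$, the terms in $b$ telescope to $H\sum_i(\log\beta_i-\log b_{1,i})$. For $l=L$ they equal $-d_L\sum_i\log\beta_i$. Substituting $b_{1,i}=w_i/(n\alpha_i)$ yields

$$\Psi\ge K'+\sum_{i=1}^H\Big\{\big[\alpha_i-(d_0-H)\log\alpha_i\big]+\big[\beta_i-(d_L-H)\log\beta_i\big]+g_i(w_i,\rho_{\cdot,i})\Big\}.\tag{9}$$

Here $K'$ depends only on $n$ and the dimensions, and

$$g_i(w,\rho)=w-H\log w-2y_i\Big(nw\prod_l\rho_l\Big)^{1/2}-\sum_l\nu_l\log(1-\rho_l),\qquad(\nu_1,\dots,\nu_L)=(d_0,H,\dots,H,d_L).$$

Equality in (9) can be attained for any prescribed $\alpha_i,\beta_i,w_i>0$ and $\rho_{l,i}\in[0,1)$. Set $b_{1,i}=w_i/(n\alpha_i)$ and $b_{L-1,i}=\beta_i$; these are different layers because $L\ge3$. Set $b_{l,i}=1$ for the other $l\ge2$. Recover $m$ from the definition of $\rho$, and take

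$$s_{1,ij}=\frac{\alpha_i(1-\rho_{1,i})}{d_0},\qquad s_{l,ki}=\frac{b_{l-1,i}(1-\rho_{l,i})}{d_l\,b_{l,k}}.$$

These values satisfy (4) and make each AM–GM inequality tight. Hence $\inf\Psi$ equals $K'$ plus the sum of the infima of the separate terms in (9). The two square brackets are bounded below because $d_0,d_L\ge H$.

**Step 2: one mode.** We have

$$g_i\ge w-H\log w-2y_i\sqrt{nw}-\sum_l\nu_l\log(1-\rho_l),$$

so $g_i$ has compact sublevel sets in $(0,\infty)\times[0,1)^L$. On the set where $y_i\prod_l\rho_l=0$, its unique minimizer is $(w,\rho)=(H,0)$, with value $g_\circ=H-H\log H$.

Any other global minimizer is an interior critical point with $\kappa:=y_i(nw\prod_l\rho_l)^{1/2}>0$. The critical point equations are

$$w=H+\kappa,\qquad\rho_l=\frac\kappa{\kappa+\nu_l}.$$

They give $w\prod_l\rho_l=\kappa^2/\theta(\kappa)$. Such critical points therefore correspond exactly to the positive roots of $\theta(\kappa)=ny_i^2$. Substitution shows that the critical value is $g_\circ+h(\kappa)$.

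If $ny_i^2<\theta(\kappa_*)$, every root lies below $\kappa_*$ and has $h(\kappa)>0$. The unique minimizer is then $(H,0)$.

If $ny_i^2>\theta(\kappa_*)$, exactly one root lies above $\kappa_*$, and it is the only root with $h(\kappa)\le0$. It has $h(\kappa)<0$, so it gives the unique minimizer. At that point,

$$\Big(\frac wn\prod_l\rho_l\Big)^{1/2}=\frac{\kappa}{ny_i}=\frac{y_i\kappa}{\theta(\kappa)},$$

which is the value stated in (b).

**Step 3: the limit.** Let $(m,s)$ minimize $\Phi$ at prior variance $c$. For each fixed $(m^\circ,s^\circ)$,

$$\Psi(m,s)\le\Phi(m,s)\le\Phi(m^\circ,s^\circ)\to\Psi(m^\circ,s^\circ).$$

Hence $\Psi(m,s)\to\inf\Psi$. By Step 1, $g_i(w_i,\rho_{\cdot,i})\to\min g_i$ for every $i$. In either case of Step 2, compactness and uniqueness imply that $(w_i,\rho_{\cdot,i})$ converges to the minimizer. The theorem follows from $n\gamma_i^2=w_i\prod_l\rho_{l,i}$. ∎

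## C Proofs for Inputs That Are Not Whitened

*Proof of Theorem 4.* Let $G=T^\top T$ and $S_L=L\sum_iy_i^{2/L}$. For $A\succ0$, put $\delta(A)=\log(\prod_iA_{ii}/\det A)$. By Hadamard's inequality, $\delta(A)\ge0$, with equality exactly when $A$ is diagonal. For $d\times d$ matrices, $\delta(A\otimes B)=d\,\delta(A)+d\,\delta(B)$.

We first recall the standard description of minimum-norm factorizations. Suppose that $(M_l)$ minimizes $\sum_l\|M_l\|^2$ subject to $M=T$. Differentiating along $(M_{l+1}e^{-\varepsilon X},e^{\varepsilon X}M_l)$ gives $M_{l+1}^\top M_{l+1}=M_lM_l^\top$. It follows that

$$M_{>1}^\top M_{>1}=(M_1M_1^\top)^{L-1},\qquad G=(M_1^\top M_1)^L,\qquad\|M_l\|^2=S_L/L.\tag{10}$$

**Step 1: a lower bound on $F$.** Let $q\in\mathcal Q_{\rm lw}$ have invertible $M$, and put

$$K_l=(M_{<l}\Sigma M_{<l}^\top)\otimes(M_{>l}^\top M_{>l}).$$

Expand $W=\prod_l(M_l+\Xi_l)$ according to the set of layers that contribute $\Xi_l$. Terms from different sets are orthogonal in $L^2$. Keeping only the singletons gives $V(q)\ge\sum_l\operatorname{tr}(C_lK_l)$.

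Now use (5), drop the terms $\operatorname{tr}C_l$, and apply $\operatorname{tr}(nC_lK_l)-\log\det(nC_lK_l)\ge d^2$. This gives

$$2F(q)\ge\Lambda_n(M)+\frac1c\sum_l\|M_l\|^2,\tag{11}$$

where

$$\Lambda_n(M):=\sum_l\log\det(ncK_l)=Ld^2\log(nc)+Ld\log\det\Sigma+(L-1)d\log\det(M^\top M).$$

If $q$ is mean-field, each $K_l$ can be replaced by its diagonal in this argument. The right side of (11) then increases by

$$\sum_l\delta(K_l)\ge D:=d\,\delta(M_1\Sigma M_1^\top)+d\,\delta(M_{>1}^\top M_{>1}).\tag{12}$$

**Step 2: the two optima for fixed $L$.** Let $q^\circ$ be Gaussian, with means as in (10) and $C_l=(nK_l)^{-1}$. Sets of two or more layers contribute $O(n^{-2})$ to $V(q^\circ)$. Hence

$$2F(q^\circ)=\Lambda_n(T)+S_L/c+O(1/n).$$

By Theorem 1,

$$2\min_{\mathcal Q_{\rm mf}}F\le2F(q^\circ)+(\chi-1)S_L/(Lc).\tag{13}$$

Both minima are thus $O(\log n)$. Since $2F\ge n\|(M-T)\Sigma^{1/2}\|^2$, the minimizers in either family have $M\to T$. Apply (10) to $M$ in place of $T$, and use (11). We obtain

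$$2\min_{\mathcal Q_{\rm lw}}F=\Lambda_n(T)+S_L/c+o(1).$$

Together with (13) and $y_i^{2/L}\le\max(1,y_i)$, this proves the upper bound.

By (11) and (13), the means of the mean-field minimizers are bounded. Their limit points are factorizations of $T$, and $D$ is continuous there. Thus (12) gives

$$\liminf_{n\to\infty}2\Delta\ge J_L:=\min_{M_L\cdots M_1=T}\Big[\frac1c\Big(\sum_l\|M_l\|^2-S_L\Big)+D\Big].$$

The minimum is attained, because the bracket is continuous and coercive on this closed set.

**Step 3: $\inf_LJ_L>0$.** Suppose that $J_L=0$. Then some factorization satisfies both (10) and $D=0$. The matrices $M_1M_1^\top$ and $M_1\Sigma M_1^\top$ are then diagonal, so they commute. Cancelling $M_1$ on the left and $M_1^\top$ on the right shows that $M_1^\top M_1$ commutes with $\Sigma$. By (10), so does $G$, a contradiction. Hence $J_L>0$ for each $L$.

For large $L$, let $\psi(X)=\|X\|^2-d-\log\det(X^\top X)$. This function is nonnegative, vanishes exactly on the orthogonal matrices, and has compact sublevel sets in $GL(d)$. Every factorization of $T$ satisfies

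$$\sum_l\|M_l\|^2=Ld+\log\det G+\sum_l\psi(M_l).$$

Also $S_L-Ld\to\log\det G$ as $L\to\infty$. Keeping only $\psi(M_1)$, we get

$$\liminf_{L\to\infty}J_L\ge\min_{X\in GL(d)}\Big[\psi(X)/c+d\,\delta(X\Sigma X^\top)+d\,\delta(X^{-\top}GX^{-1})\Big].$$

This minimum is attained. It could vanish only if an orthogonal matrix diagonalized both $\Sigma$ and $G$, which is impossible. We may therefore take $a=\frac12\inf_LJ_L>0$. ∎

## D Proofs for Representable Covariances

*Proof of Theorem 5.* (a) The cone $\mathcal S$ is generated by a compact set of matrices of trace one, so it is closed and convex. Telescoping gives

$$W-M=\sum_lM_{>l}\Xi_lW_{<l}=\sum_{l,i,j}(\Xi_l)_{ij}\,(M_{>l}e_i)(e_j^\top W_{<l}).$$

Consider two different summands, indexed by $(l,i,j)$ and $(l',i',j')$ with $l\ge l'$. The factor $(\Xi_l)_{ij}$ is centered and independent of all other factors in both summands, so they are uncorrelated.

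Each summand is a random matrix of the form $zx^\top$. Its second moment $\mathbb E[xx^\top\otimes zz^\top]$ belongs to $\mathcal S$. Summing gives $\operatorname{Cov}(\operatorname{vec}W)\in\mathcal S$.

Conversely, suppose that the desired covariance is $\sum_kx_kx_k^\top\otimes z_kz_k^\top$. Write the desired mean as $\sum_k\tilde z_k\tilde x_k^\top$, and let the $\xi_k$ be independent standard Gaussians. The matrix

$$\sum_k\xi_kz_kx_k^\top+\sum_k\tilde z_k\tilde x_k^\top$$

has the required moments. It is a product of three layers, of which the outer two are deterministic and the middle one is diagonal with entries $\xi_k$ and $1$.

(b) Since $(x^\top z)^2\le\|x\|^2\|z\|^2$, part (a) implies

$$\operatorname{Var}(\operatorname{tr}W)\le\mathbb E\|W-M\|^2.$$

Let $\varepsilon^2=\mathbb E\|W-W^\circ\|^2$. Centering does not increase this quantity, so $\mathbb E\|W-M-W^\circ\|^2\le\varepsilon^2$. We have $\operatorname{Var}(\operatorname{tr}W^\circ)=d^2$, $\mathbb E\|W^\circ\|^2=d$ and $|\operatorname{tr}X|\le\sqrt d\,\|X\|$. The triangle inequality in $L^2$ now gives

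$$d-\sqrt d\,\varepsilon\le\operatorname{Var}(\operatorname{tr}W)^{1/2}\le\big(\mathbb E\|W-M\|^2\big)^{1/2}\le\sqrt d+\varepsilon.$$

Hence $\varepsilon\ge\sqrt d\,(\sqrt d-1)/(\sqrt d+1)$. ∎
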